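# Possibility and Impossibility of Consistent Behavioral Cloning for Set-Valued Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate model predictive control (MPC) replaces online optimization with a learned policy. When several inputs are optimal, behavioral cloning (BC) with the squared loss learns their mean, which need not be optimal. We ask whether another fixed, continuous, per-sample loss on a compact output set can always recover *some* optimal input. For a scalar input, a concave power loss does so. In input dimension two or more, we prove that no such loss does when the network outputs the input directly, even if only finitely many inputs are optimal. Auxiliary outputs do not help if the output set, loss, and decoder are semialgebraic or, more generally, definable in an o-minimal structure. Without this restriction, one auxiliary output and a $C^\infty$ loss suffice in every dimension. For at most $m\ge2$ optimal inputs, the loss $\|y-u\|^q$ suffices if $0<q<2\ln\frac{m}{m-1}/\ln\frac{2m}{m-1}$, and this threshold is exact in dimension at least $m-1$. The positive results give statistical consistency of empirical minimizers over sufficiently expressive networks of controlled size.

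## I. Introduction

MPC handles constraints and performance objectives by solving an optimization problem at every time step. Approximate MPC moves this effort offline, most often by fitting a neural network (NN) to recorded state-input pairs. In nonconvex problems, however, the solver may return different optimal inputs at the same state. Least-squares BC then averages them [2], [3], and the average may be unsafe or destabilizing.

Existing remedies change the learning problem. The authors of [4] score a candidate input by re-solving the MPC problem. Milios et al. [1] use a learned value function instead. They define consistency as convergence to the *set* of optimal inputs, and prove it for their look-ahead objective when the NN represents a continuous optimal selection. Both methods require the model and the cost. Generative policies [5], [6] need only state-input pairs, but aim at the whole conditional distribution. In [7], a penalty shifts a deterministic prediction towards a directional median, which need not be a demonstrated input. This leaves open whether BC fails because of the squared loss, or whether every loss fails the criterion of [1].

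The closest statistical results concern the mode. No loss elicits the mode of a density [8], [9], and no finite-dimensional identifiable statistic determines it [10]. However, the criterion of [1] asks for much less, since any point of the support will do. The mode is already unattainable on the real line, where concave power losses are known to select a data point [11]. Regarding auxiliary outputs, one number can encode a whole distribution if no regularity is imposed [12], while o-minimality gives lower bounds on the number of outputs for central moments [13]. We are not aware of earlier results that settle the selection of a support point in higher dimensions.

*Contribution:* We study fixed continuous per-sample losses on compact output sets and establish the following.

1) *Impossibility:* In input dimension at least two, every such loss fails for some finite set of optimal inputs, provided that the NN outputs the input directly or that the scheme is definable (Theorem 1). An empirical minimizer can then be exponentially unstable although the MPC is deadbeat (Corollary 1).

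2) *One auxiliary output:* There is a $C^\infty$ loss with one additional scalar output whose risk minimizers always give an optimal input, in every dimension (Theorem 2).

3) *Exact exponent:* We find the exponents $q$ for which $\|y-u\|^q$ handles $m$ optimal inputs in every dimension (Theorem 3).

Under the expressiveness assumptions of Theorem 4, the positive results yield statistical consistency without a model or value function.

*Outline:* Section II formulates the problem, and Section III constructs the losses. Section IV contains the analysis, and Section V gives an example. The two longer proofs are in the Appendix.

*Notation:* The norm is Euclidean, and $\mathrm d(a,\mathcal A)$ is the distance from a point to a set. We write $\delta_u$ for a point mass and $\operatorname{supp}\mu$ for the support of a measure. A $\mathcal K$-function is continuous, strictly increasing, and zero at zero.

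## II. Preliminaries

We consider a system $x(k+1)=f(x(k),u(k))$ with inputs in a compact polytope $\mathbb U\subset\mathbb R^{n_u}$ with nonempty interior. Let $\mathcal M$ be the set of Borel probability measures on $\mathbb U$ with the weak topology, in which it is compact and metrizable. The measures with at most $m$ support points form a closed subset $\mathcal M_m$.

### A. Set-Valued MPC

An MPC problem has value function $V_{\rm MPC}$ and set of optimal first inputs $\mathcal U_{\rm MPC}(x)$. Following [1], [5], the solver draws its answer from a distribution $\mu_x\in\mathcal M$, measurable in $x$, with
$$\operatorname{supp}\mu_x=\mathcal U_{\rm MPC}(x).$$
The data are $N_s$ independent pairs $(x_j,u_j)$ with $x_j\sim\mathcal P$ and $u_j\sim\mu_{x_j}$. The distribution $\mathcal P$ has compact support $\mathcal S$, and $\mathbb E_{\mathcal S}$ denotes expectation under $\mathcal P$.

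### B. Problem Formulation and Objectives

A *scheme* consists of a nonempty compact output set $\mathbb Y\subset\mathbb R^{n_y}$, a continuous loss $L:\mathbb Y\times\mathbb U\to\mathbb R$, and a Borel decoder $\psi:\mathbb Y\to\mathbb U$. Given an NN $y(x,\theta)\in\mathbb Y$, BC returns
$$\hat\theta\in\arg\min_{\theta\in\Theta}\frac1{N_s}\sum_{j=1}^{N_s}L(y(x_j,\theta),u_j),\qquad \pi(x,\hat\theta):=\psi(y(x,\hat\theta)).\tag{1}$$

A scheme is *direct* if $\mathbb Y=\mathbb U$ and $\psi$ is the identity. It is *definable* if $\mathbb Y$, $L$, and $\psi$ are definable in one o-minimal expansion of the real field [15]. This covers all finite formulas built from arithmetic, comparisons, $\exp$, $\ln$, and analytic functions restricted to compact boxes [16]. An example is the negative log-likelihood of a Gaussian mixture of fixed size, with nondegenerate parameters in a compact semialgebraic set, decoded by its heaviest component. The decoder may be discontinuous.

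The risk and the excess risk are the jointly continuous functions
$$R(y,\mu):=\int L(y,u)\,\mu(du),\qquad \mathcal E(y,\mu):=R(y,\mu)-\min_{y'\in\mathbb Y}R(y',\mu).$$
For nonempty compact $K\subseteq\mathbb Y$, let $\mathcal Y_K^*(\mu):=\arg\min_{y\in K}R(y,\mu)$, and put $\mathcal Y^*:=\mathcal Y^*_{\mathbb Y}$. These maps are upper semicontinuous: an open set containing $\mathcal Y^*_K(\mu)$ contains $\mathcal Y_K^*(\nu)$ for all $\nu$ near $\mu$.

**Definition 1.** A scheme is *calibrated* on $\mathcal C\subseteq\mathcal M$ if $\psi(y)\in\operatorname{supp}\mu$ for all $\mu\in\mathcal C$ and $y\in\mathcal Y^*(\mu)$.

Our first objective is to decide when calibrated schemes exist. The second is to relate calibration to the criterion $\mathrm d(\pi(x,\hat\theta),\mathcal U_{\rm MPC}(x))\to0$ of [1].

For direct schemes, calibration is a strict form of Frostman's maximum principle for the kernel $-L$. The logarithmic and Newtonian kernels satisfy that principle [14], but are infinite on the diagonal.

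## III. Loss Functions for Set-Valued Behavioral Cloning

This section introduces two schemes, which are analyzed in Section IV.

### A. Power Loss

The first scheme is direct and definable, with
$$L_q(y,u):=\|y-u\|^q,\qquad q>0.\tag{2}$$
We record the known scalar case, cf. [11].

**Proposition 1.** *If $n_u=1$ and $0<q<1$, then $L_q$ is calibrated on $\mathcal M$.*

*Proof.* Let $y\notin\operatorname{supp}\mu$. If $y$ is interior to $\mathbb U$, the risk is strictly concave near $y$. If $y$ is an endpoint, moving inward shortens all distances to the support. In neither case is $y$ a minimizer. ∎

### B. Smooth Loss with One Auxiliary Output

The second scheme has $\mathbb Y=\mathbb U\times[0,1]$ and $\psi(a,z)=a$. The auxiliary output $z$ addresses a path through a tree of overlapping balls and is discarded at deployment. Separating overlapping cells by an address is borrowed from the construction of Milyutin maps [17].

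Fix $r_0>\operatorname{diam}\mathbb U$ and let $r_j=2^{-j}r_0$. Each node $s$ on level $j$ carries an open ball $B_s$ of radius $r_j$ with center $c_s\in\mathbb U$. The root, on level $0$, has an arbitrary center. The finitely many children of $s$ have centers in $\overline{B_s}\cap\mathbb U$, and their balls cover this set.

Assign nonempty open intervals $I_s\subseteq(0,1)$ such that the intervals of the children of $s$ have disjoint closures inside $I_s$. Define
$$W_s:=\{a\in\mathbb R^{n_u}:\|a-c_s\|<3r_j\}\times I_s .$$
Sets on the same level are disjoint. Since $r_j+3r_{j+1}<3r_j$, each child $s'$ satisfies $\overline{W_{s'}}\subset W_s$. For every node, choose

- a smooth $\chi_s$ with values in $[0,1]$ and compact support in $W_s$, equal to $1$ on $\overline{W_{s'}}$ for all children $s'$;
- a smooth $b_s\ge0$ that is positive exactly on the intersection of the balls along the path from the root to $s$, for example a product of bump functions.

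The loss is
$$L_{\rm aux}(y,u):=-\sum_{j\ge0}w_j\sum_{s\text{ on level }j}\chi_s(y)\,b_s(u),\tag{3}$$
where $w_j>0$ is so small that the $j$-th term has $C^j$ norm at most $2^{-j}$. Hence $L_{\rm aux}$ is $C^\infty$. Its construction depends only on $\mathbb U$.

## IV. Theoretical Analysis

We first show that neither direct nor definable schemes extend Proposition 1 to higher dimensions. We then establish calibration of (3) and (2), and derive statistical consistency.

### A. Impossibility in Dimension Two or More

**Theorem 1.** *Let $n_u\ge2$, and consider a scheme that is direct or definable. Then there are $\varepsilon>0$ and $\nu\in\mathcal M$ with finite support $F$ such that, for every distribution $\nu'$ on $F$ sufficiently close to $\nu$, some $y\in\mathcal Y^*(\nu')$ satisfies*
$$\mathrm d(\psi(y),F)\ge\varepsilon.\tag{4}$$
*If the scheme is direct and calibrated on $\mathcal M_1$, then every $y\in\mathcal Y^*(\nu')$ satisfies (4).*

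The proof is given in Appendix A. Calibration on $\mathcal M_1$ only means that the loss works for single-valued MPC.

The proof removes the data from a hole of radius $r$ around the decoded minimizer. In two dimensions, this can be done while changing the risk by $o(r^2)$. Leaving the hole costs order $r^2$, so the minimizer stays inside. The following lemma makes this precise without differentiability of $L$. It uses the familiar fact that generic linear perturbations produce quadratic growth, cf. [18].

**Lemma 1.** *Let $K\subseteq\mathbb Y$ be nonempty and compact, $\phi:\mathbb U\to\mathbb R^2$ continuous, $v_1,\dots,v_n\in\mathbb U$, and $\mu\in\mathcal M$. Put $\zeta:=\phi\circ\psi$ and $g(y):=(L(y,v_i))_{i=1}^n$. Suppose that, for some $C,M>0$,*

(i) *$\|\zeta(y)-\zeta(y')\|\le C\|g(y)-g(y')\|$ for all $y,y'\in K$;*

(ii) *$\phi(v_i)\notin\zeta(K)$ for all $i$;*

(iii) *$\mu\{u:\|\phi(u)-z\|<r\}\le Mr^2$ for all $z\in\mathbb R^2$ and $r>0$.*

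*Then every open neighborhood $\mathcal N$ of $\mu$ contains a finitely supported $\nu$ with $\psi(\mathcal Y_K^*(\nu))\cap\operatorname{supp}\nu=\emptyset$.*

*Proof.* 1) *Quadratic growth:* The function
$$h(t):=\min_{y\in K}\,[R(y,\mu)+t^\top g(y)]$$
is concave and Lipschitz on $\mathbb R^n$. By Alexandrov's theorem, it has a second-order expansion almost everywhere. Choose such a point $t\in(0,\infty)^n$ so small that
$$\mu_1:=\frac{\mu+\sum_it_i\delta_{v_i}}{1+\sum_it_i}\in\mathcal N.$$
The expansion and Lipschitz continuity give $\Lambda>0$ with $h(t+s)\ge h(t)+s^\top\nabla h(t)-\Lambda\|s\|^2$ for all $s$. Thus, for $y\in K$,
$$R(y,\mu)+t^\top g(y)-h(t)\ge\max_s\big[s^\top(\nabla h(t)-g(y))-\Lambda\|s\|^2\big]=\frac{\|g(y)-\nabla h(t)\|^2}{4\Lambda}.$$
Fix $y_1\in\mathcal Y_K^*(\mu_1)$ and let $z:=\zeta(y_1)$. Then $g(y_1)=\nabla h(t)$, and (i) yields $c>0$ with
$$R(y,\mu_1)-R(y_1,\mu_1)\ge c\|\zeta(y)-z\|^2\quad\text{for all }y\in K.\tag{5}$$

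2) *Emptying the hole:* Let $H_r:=\{u\in\mathbb U:\|\phi(u)-z\|<r\}$. By (ii) and (iii), $\mu_1(H_r)\le Mr^2$ for small $r$. Hence $\phi^{-1}(z)$ is $\mu_1$-null, and $\operatorname{supp}\mu_1\setminus\phi^{-1}(z)$ is dense in $\operatorname{supp}\mu_1$. By uniform continuity of $L$, there are a finite set $A\subset\mathbb U\setminus\phi^{-1}(z)$ and a Borel map $T:\operatorname{supp}\mu_1\to A$ with
$$|L(y,u)-L(y,T(u))|\le c/(8M)\quad\text{for all }y\in K,\ u\in\operatorname{supp}\mu_1.$$

Let $\mu_2$ arise from $\mu_1$ by moving the mass in $H_r$ along $T$. Fix $r$ so small that also $A\cap H_r=\emptyset$ and $\mu_2\in\mathcal N$. Then $\mu_2(H_r)=0$, and the risks of $\mu_1$ and $\mu_2$ differ by at most $cr^2/8$ on $K$. Discretizing $\mu_2$ on the compact set $\mathbb U\setminus H_r$ gives a finitely supported $\nu\in\mathcal N$ with $\nu(H_r)=0$ and
$$\max_{y\in K}|R(y,\nu)-R(y,\mu_1)|\le cr^2/4.$$

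3) *Conclusion:* For $y\in\mathcal Y_K^*(\nu)$, inequality (5) now gives $c\|\zeta(y)-z\|^2\le cr^2/2$. Therefore $\psi(y)\in H_r$, which is disjoint from $\operatorname{supp}\nu$. ∎

The distribution in Theorem 1 occurs for an MPC with polynomial dynamics. Consider, for a scalar state,
$$\min_{u\in\mathbb U}\ x^2+f(x,u)^2,\qquad f(x,u):=2x\prod_{v\in F}\frac{\|u-v\|^2}{\varepsilon^2}.\tag{6}$$
Here $\mathcal U_{\rm MPC}(x)=F$ for $x\ne0$, and every optimal input reaches the origin in one step.

**Corollary 1.** *Under the conditions of Theorem 1, apply (1) to (6) with $\mathcal S=[1,2]$, $\mu_x=\nu$, and $y(x,\theta)=\theta\in\mathbb Y$. With probability 1, for all large $N_s$, some empirical minimizer gives a closed loop with $|x(k)|\ge2^k|x(0)|$.*

*If the scheme is direct and calibrated on $\mathcal M_1$, this holds for every empirical minimizer. In that case, any measurable policies $\pi_n$ with $\mathbb E_{\mathcal S}[\mathcal E(\pi_n(x),\nu)]\to0$ satisfy $\liminf_n\mathbb E_{\mathcal S}[\mathrm d(\pi_n(x),F)]\ge\varepsilon$.*

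*Proof.* The empirical input distribution is supported in $F$ and converges to $\nu$ with probability 1. By (4), $|f(x,\psi(\hat\theta))|\ge2|x|$. For the last claim, $\mathcal E(\cdot,\nu)$ has a positive minimum on $\{\mathrm d(\cdot,F)\le\varepsilon'\}$ for each $\varepsilon'\in(0,\varepsilon)$. Thus the probability that $\pi_n(x)$ lies in this set tends to zero. ∎

If $\psi$ is onto, the class in Corollary 1 contains an exact MPC policy. The loss of [1] with $V_{\rm MPC}(x)=x^2$ finds it from a single sample.

Theorem 1 does not cover losses that vary with $N_s$, couple several samples, or use the model. The set $F$ depends on the scheme and may be large.

### B. Calibration

Theorem 1 fails if directness and definability are both dropped, even for smooth losses.

**Theorem 2.** *For every $n_u$, the scheme (3) is calibrated on all of $\mathcal M$.*

*Proof.* Fix $\mu\in\mathcal M$. For a node $s$ on level $j$, let $G_s:=w_j\int b_s\,d\mu\ge0$. By construction:

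(a) the root has $G_s>0$;

(b) if $G_s>0$, then $G_{s'}>0$ for some child $s'$;

(c) if $G_s=0$, the same holds for all descendants of $s$.

For an infinite branch $\Gamma$, put $G(\Gamma):=\sum_{s\in\Gamma}G_s$. The nested compact sets $\overline{W_s}$, $s\in\Gamma$, have a common point. It lies in $\mathbb Y$, because its first component is the limit of the centers $c_s$. Its risk is $-G(\Gamma)$, so in particular $G(\Gamma)$ is finite.

Now let $y=(a,z)\in\mathcal Y^*(\mu)$. The nodes with $y\in W_s$ lie on a single infinite branch $\Gamma$. Hence
$$-R(y,\mu)=\sum_{s\in\Gamma}\chi_s(y)G_s\le G(\Gamma).$$
Optimality of $y$ forces equality, and also forces $\Gamma$ to maximize $G$ over all branches.

Suppose that $G_s=0$ somewhere on $\Gamma$, and take the first such node. By (a) and (b), it has a sibling with positive value. By (c), any branch through that sibling is strictly better, a contradiction. Thus $G_s>0$ along $\Gamma$, and the equality gives $\chi_s(y)=1$ along $\Gamma$.

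For the node $s\in\Gamma$ on level $j$, we conclude that $B_s$ meets $\operatorname{supp}\mu$ and that $\|a-c_s\|<3r_j$. Therefore $\mathrm d(a,\operatorname{supp}\mu)\le4r_j\to0$. ∎

The loss (3) is nonconvex and has flat regions, and we make no claim that gradient methods minimize it. If the number of optimal inputs is bounded, the simpler loss (2) suffices. For $m\ge2$, define
$$q_m:=\frac{2\ln\frac m{m-1}}{\ln\frac{2m}{m-1}},\qquad\gamma_{m,q}:=\Big(1-\frac q2\Big)\Big(m-(m-1)2^{q/(2-q)}\Big).$$

**Theorem 3.** *Let $m\ge2$. If $0<q<q_m$, then $\gamma_{m,q}>0$ and $L_q$ is calibrated on $\mathcal M_m$ in every dimension. More precisely, if $\mu$ has at most $m$ atoms $u_i$, with weights $p_i>0$ summing to one, then*
$$\mathcal E(y,\mu)\ge\gamma_{m,q}\min_ip_i\|y-u_i\|^q\quad\text{for all }y\in\mathbb U.\tag{7}$$
*If $q\ge q_m$ and $n_u\ge m-1$, then $L_q$ is not calibrated on $\mathcal M_m$.*

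The proof is given in Appendix B. The first thresholds are $q_2=1$, $q_3\approx0.738$, $q_4\approx0.587$, and $q_5\approx0.487$, and $q_m\sim2/(m\ln2)$. Thus, for $n_u\ge2$, every finite multiplicity is handled by some direct scheme, while no direct scheme handles them all.

### C. Statistical Consistency and Stability

We pass from calibration to consistency with standard tools, namely calibration functions [19] and uniform laws of large numbers.

**Assumption 1.** The decoder is continuous, the scheme is calibrated on $\mathcal C=\mathcal M$ or $\mathcal C=\mathcal M_m$, and $\mu_x\in\mathcal C$ for all $x\in\mathcal S$.

**Lemma 2.** *Under Assumption 1, there is a concave $\sigma\in\mathcal K$ with*
$$\mathrm d(\psi(y),\operatorname{supp}\mu)\le\sigma(\mathcal E(y,\mu))\quad\text{for all }y\in\mathbb Y,\ \mu\in\mathcal C.$$

*Proof.* Let $\omega(t)$ be the supremum of the left side subject to $\mathcal E(y,\mu)\le t$. It is bounded and nondecreasing. Suppose that $\omega(t)\not\to0$ as $t\downarrow0$. By compactness, there is a sequence $(y_n,\mu_n)\to(y,\mu)$ with $\mathcal E(y,\mu)=0$, such that the $\mu_n$ give no mass to a fixed open ball around $\psi(y)$. Then $\mu$ gives it no mass either, contradicting calibration. Take $\sigma$ to be the least concave majorant of $\omega$ plus the identity. ∎

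We consider either a fixed NN or a growing one.

**Assumption 2.** The set $\Theta$ is compact, $y(x,\theta)$ is jointly continuous, and $x\mapsto\mu_x$ is continuous. Some $\theta^*\in\Theta$ satisfies $y(x,\theta^*)\in\mathcal Y^*(\mu_x)$ for all $x\in\mathcal S$.

**Assumption 3.** The NNs $y_n(x,\theta)$ are jointly continuous with compact parameter sets $\Theta_n$. Every Borel map $\mathcal S\to\mathbb Y$ is the limit in $\mathcal P$-probability of some sequence $y_n(\cdot,\theta_n)$. Problem (1) uses $n=n(N_s)\to\infty$ with $(\ln C_n)/N_s\to0$, where $C_n$ is the size of a $1/n$-net, in the supremum norm, of the functions $(x,u)\mapsto L(y_n(x,\theta),u)$.

For convex $\mathbb Y$, Assumption 3 holds for ReLU networks followed by projection onto $\mathbb Y$, if the width and the weight bound tend to infinity slowly enough.

**Theorem 4.** *Suppose Assumption 1 holds. With probability 1, any empirical minimizers in (1) satisfy, as $N_s\to\infty$,*

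(a) *$\sup_{x\in\mathcal S}\mathrm d(\pi(x,\hat\theta),\mathcal U_{\rm MPC}(x))\to0$ under Assumption 2;*

(b) *$\mathbb E_{\mathcal S}[\mathrm d(\pi(x,\hat\theta),\mathcal U_{\rm MPC}(x))]\to0$ under Assumption 3.*

*Proof.* (a) We argue as in [1, Theorem 1]. By the uniform law of large numbers, every limit point $\bar\theta$ of the minimizers has $\mathbb E_{\mathcal S}[\mathcal E(y(x,\bar\theta),\mu_x)]=0$. The integrand is continuous and nonnegative, so it vanishes on $\mathcal S$. Uniform continuity gives $\sup_x\mathcal E(y(x,\hat\theta),\mu_x)\to0$, and Lemma 2 applies.

(b) By Hoeffding's inequality, the empirical and expected objectives differ somewhere on $\Theta_n$ by more than $\eta+2/n$ with probability at most $2C_n\exp(-N_s\eta^2/(2\|L\|_\infty^2))$. This is summable in $N_s$ for every $\eta>0$, so the uniform deviation tends to zero with probability 1.

The measurable, compact-valued map $x\mapsto\mathcal Y^*(\mu_x)$ has a Borel selection. Approximating it shows that the smallest expected excess risk over $\Theta_n$ tends to zero. Hence $\mathbb E_{\mathcal S}[\mathcal E(y_n(x,\hat\theta),\mu_x)]\to0$. Lemma 2 and Jensen's inequality finish the proof. ∎

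Lemma 2 also connects the excess risk to stability. Suppose that $V_{\rm MPC}\circ f$ has a modulus of continuity $\omega_V\in\mathcal K$ on $\mathcal S\times\mathbb U$, and that every optimal input decreases $V_{\rm MPC}$ by at least $\alpha_V(\|x\|)$, where $\alpha_V\in\mathcal K$. Then, on $\mathcal S$,
$$V_{\rm MPC}(f(x,\pi(x,\theta)))-V_{\rm MPC}(x)\le-\alpha_V(\|x\|)+\omega_V\big(\sigma(\mathcal E(y(x,\theta),\mu_x))\big).$$
This is the input-to-state Lyapunov inequality [20], with the pointwise excess risk as disturbance. The disturbance vanishes uniformly in case (a). In case (b), we control only its mean.

## V. Illustrative Example

In the example $x^+=x^2-u^2$ of [1], [3], the solver returns $\pm x$ with equal probability. By Proposition 1 and symmetry, both inputs minimize the risk of $L_{1/2}$. Theorem 4(a) therefore shows that changing the exponent alone repairs BC on this example.

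For a planar analog, identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\min_{u\in[-1,1]^2}|x|^2+|x^+|^2,\qquad x^+=x^3-u^3,\qquad|x|\le1.$$
Let the solver choose uniformly among the optimal inputs $x$ and $e^{\pm2\pi i/3}x$. The risk of $L_q$ is $|x|^q$ at $y=0$, and $\frac23\,3^{q/2}|x|^q$ at each optimal input. For $x\ne0$, this gives:

| $q$ | Risk of an optimal input / risk of $0$ | Risk minimizers are optimal inputs |
|---|---|---|
| 2 | 2.000 | no |
| 1 | 1.155 | no |
| 0.8 | 1.035 | no |
| 0.7 | 0.979 | yes (Theorem 3) |
| 0.5 | 0.877 | yes (Theorem 3) |

Thus concavity in the distance, which suffices on the line, does not suffice in the plane. For $q<q_3$, Theorem 4(a) applies to every continuous, compactly parameterized NN that represents $x\mapsto x$.

## Appendix

### A. Proof of Theorem 1

It suffices to find $K,\phi,v_i,\mu$ as in Lemma 1, with $\psi$ continuous on $K$, and an open neighborhood $\mathcal N$ of $\mu$ such that
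$$\mathcal Y_K^*(\nu')\subseteq\mathcal Y^*(\nu')\quad\text{for all }\nu'\in\mathcal N.\tag{8}$$
Indeed, take $\nu$ from Lemma 1 and $F=\operatorname{supp}\nu$. By compactness, $\mathrm d(\psi(\cdot),F)>\varepsilon$ on $\mathcal Y_K^*(\nu)$ for some $\varepsilon>0$. By upper semicontinuity, this persists on $\mathcal Y_K^*(\nu')$ for $\nu'$ near $\nu$, which gives (4). If equality holds in (8), then (4) holds for every minimizer.

**Direct schemes.** If the scheme is not calibrated on $\mathcal M_1$, the claim holds with a point mass $\nu$. Otherwise, subtract $L(u,u)$ from $L(y,u)$. This changes no minimizer and ensures $L(u,u)=0$ and $L(y,u)>0$ for $y\ne u$.

1) *Coordinates from the loss:* Choose a two-dimensional closed square $Q\subset\mathbb U$. Denote its pairs of opposite sides by $S_l^0,S_l^1$, $l=1,2$. Let
$$2c:=\min_l\ \min\{L(y,v):y\in S_l^1,\ v\in S_l^0\}>0.$$
By uniform continuity, there are finite sets $F_l\subset S_l^0$ such that
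$$\phi_l(y):=\min_{v\in F_l}L(y,v),\qquad y\in\mathbb U,$$
is at most $c$ on $S_l^0$. It is at least $2c$ on $S_l^1$.

The Poincaré–Miranda theorem states that two continuous functions on a square have a common zero if the $l$-th is nonpositive on $S_l^0$ and nonnegative on $S_l^1$. Applied to $\phi_l-z_l$ for $z\in[c,2c]^2$, it shows that $\phi=(\phi_1,\phi_2)$ satisfies $\phi(Q)\supseteq[c,2c]^2$.

Let the $v_i$ enumerate $F_1\cup F_2$, and put $K:=\{y\in\mathbb U:\phi_1(y),\phi_2(y)\ge c/2\}$. Condition (i) holds with $C=\sqrt2$. Condition (ii) holds because each $\phi(v_i)$ has a zero coordinate.

2) *The distribution:* Push the uniform distribution on $[c,2c]^2$ forward by a Borel right inverse of $\phi|_Q$, such as the lexicographically smallest preimage. The result $\mu_0$ satisfies (iii).

Pick $w\in\operatorname{supp}\mu_0$. Then $\phi(w)\in[c,2c]^2$, so $K$ is a neighborhood of $\mathcal Y^*(\delta_w)=\{w\}$ in $\mathbb U$. Thus $\mathcal Y^*(\nu')\subseteq K$ on an open neighborhood $\mathcal N$ of $\delta_w$, and (8) holds with equality. Conditioning $\mu_0$ on a small ball around $w$ gives a measure $\mu\in\mathcal N$ that still satisfies (iii).

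**Definable schemes.** We use the following facts from [15, Chs. 4, 6, 7, 10].

- A definable surjection has a definable right inverse.
- A definable set has a finite partition into $C^1$ cells, compatible with finitely many given definable subsets, on each of which a given definable map is $C^1$.
- A nonempty definable set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z$.
- The classes of a closed definable equivalence relation on a compact definable set are the fibers of a continuous definable surjection onto a compact definable set.

Let $\phi$ be the projection onto the first two input coordinates, and $\zeta=\phi\circ\psi$. The proof has four steps.

1) *Reduction to an injective loss:* Identify $y$ and $y'$ if $L(y,\cdot)=L(y',\cdot)$. This relation is closed and definable, and $L$ descends to a continuous definable loss on the quotient. Define the new decoder by composing $\psi$ with a definable right inverse of the quotient map. A minimizer for the new scheme lifts to a minimizer for the old one with the same decoded input. We may therefore assume that $y\mapsto L(y,\cdot)$ is injective.

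2) *Regular points:* Let $Z\subseteq\mathbb Y$ be nonempty, closed, and definable, with $d=\dim Z$. Call $y\in Z$ *regular* if there are $v_1,\dots,v_{n_y}\in\mathbb U$, $C>0$, and a closed ball $B$ of positive radius around $y$ such that $K=Z\cap B$ satisfies (ii) and
$$\|\psi(y')-\psi(y'')\|\le C\|g(y')-g(y'')\|\quad\text{for all }y',y''\in K.\tag{9}$$
This condition is first-order and relatively open, so the nonregular points form a closed definable set $Z'$. We claim that $\dim Z'<d$.

Suppose not. Then $Z'$ contains a $d$-dimensional $C^1$ cell $\Omega$ that is relatively open in $Z$ and on which $\psi$ is $C^1$. Isolated points are regular, so $d\ge1$.

Let $e\in\{0,\dots,d\}$ be maximal such that there are $v_1,\dots,v_e\in\mathbb U$ and a nonempty open subset of $\Omega$ on which the functions $L(\cdot,v_i)$ are $C^1$ with independent differentials and $\zeta\ne\phi(v_i)$ for all $i$. After shrinking this subset, we identify it with an open box through a definable $C^1$ chart $(t_1,\dots,t_d)$ with $t_i=L(\cdot,v_i)$ for $i\le e$.

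Assume $e<d$. At most countably many level sets of $\zeta$ have interior points in the box. Hence, for a dense set of $v\in\mathbb U$, the box has a dense open definable subset on which $\zeta\ne\phi(v)$ and $L(\cdot,v)$ is $C^1$. On that subset, maximality of $e$ gives $\partial L(\cdot,v)/\partial t_d=0$.

The complement of the subset has dimension less than $d$. It therefore meets a dense set of lines in direction $t_d$ in finitely many points, and $L(\cdot,v)$ is constant along those lines. By continuity, $L(\cdot,v)$ is independent of $t_d$ on the whole box, first for these $v$ and then for all $v\in\mathbb U$. This contradicts injectivity.

Thus $e=d$. On the box, $\psi$ is a $C^1$, hence locally Lipschitz, function of $(L(\cdot,v_i))_{i\le d}$. Repeating $v_1$ to obtain $n_y$ points, we find that the points of the box are regular. This contradicts $\Omega\subseteq Z'$ and proves the claim.

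3) *Exposed outputs:* Call $y$ *exposed* if $\mathcal Y^*(\mu)=\{y\}$ for some $\mu\in\mathcal M$. Let $E$ be the closure of the set of exposed points. We claim that
$$\mathcal Y^*(\mu)\cap E\ne\emptyset\quad\text{for all }\mu\in\mathcal M.\tag{10}$$

For $v\in\mathbb U$ and $\eta>0$, consider the measures $\mu$ for which $L(\cdot,v)$ oscillates by less than $\eta$ on $\mathcal Y^*(\mu)$. They form an open set by upper semicontinuity. This set is also dense. Indeed, for any $\mu$, the concave function $t\mapsto\min_y[R(y,\mu)+tL(y,v)]$ is differentiable at arbitrarily small $t>0$. At such $t$, all minimizers for $(\mu+t\delta_v)/(1+t)$ have the same value of $L(\cdot,v)$, namely the derivative.

Intersect these sets over a countable dense set of $v$ and over $\eta=1,\frac12,\frac13,\dots$. By Baire's theorem and injectivity, the measures with a unique minimizer are dense in $\mathcal M$. Limits of minimizers are minimizers, so (10) follows.

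4) *Localization:* Among all pairs of an open set $O\subseteq\mathbb R^{n_y}$ and a closed definable set $Z\subseteq\mathbb Y$ with $\emptyset\ne E\cap O\subseteq Z$, choose one with minimal $\dim Z$. By step 2 and minimality, the open set $O\setminus Z'$ meets $E$. It therefore contains an exposed point $y_0$, which is a regular point of $Z$. Let $\mathcal Y^*(\mu_0)=\{y_0\}$.

Take a closed ball $B\subset O$ around $y_0$ so small that $K=Z\cap B$ satisfies (ii) and (9). Then (i) holds, and $\psi$ is continuous on $K$.

For $\nu'$ in an open neighborhood $\mathcal N$ of $\mu_0$, we have $\mathcal Y^*(\nu')\subset B$. By (10), one of these minimizers lies in $E\cap B\subseteq K$, which gives (8). Finally, $\mathcal N$ contains a measure $\mu$ with bounded Lebesgue density, since such measures are dense in $\mathcal M$. As $\mathbb U$ is bounded, $\mu$ satisfies (iii). ∎

### B. Proof of Theorem 3

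We prove an inequality for pairs of points, sum it over the support, and then establish sharpness. For $0<q<q_m\le1$, put
$$\alpha:=q/2,\qquad\beta:=1/(1-\alpha)\in(1,2),\qquad\kappa:=(1-\alpha)(2^{\beta-1}-1)>0.$$

1) *Pair inequality:* Let $u,v$ be nonzero vectors with $r=\|u\|$, $s=\|v\|$, and $c=u^\top v/(rs)$. We claim that
$$r^{q-2}(\|u-v\|^q-s^q)+s^{q-2}(\|u-v\|^q-r^q)\le2(rs)^{q-1}(\kappa-\alpha c).\tag{11}$$
By homogeneity and symmetry, assume $r=1/s=e^{\beta\tau/2}$ with $\tau\ge0$. Then $D:=\|u-v\|^2=2\cosh\beta\tau-2c$, and (11) becomes
$$D^\alpha\cosh\tau-\alpha D/2-(1-\alpha)\cosh\beta\tau\le\kappa.$$
The weighted arithmetic-geometric mean inequality gives
$$D^\alpha\cosh\tau\le\alpha D/2+(1-\alpha)2^{\beta-1}\cosh^\beta\tau.$$
It thus remains to show that $h(\tau):=2^{\beta-1}\cosh^\beta\tau-\cosh\beta\tau$ is at most $h(0)=2^{\beta-1}-1$. This scalar inequality is known, cf. [21], and has a short proof. With $w=e^{-2\tau}$,
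$$h'(\tau)=\tfrac\beta2e^{\beta\tau}\big[(1+w)^{\beta-1}(1-w)-1+w^\beta\big].$$
The bracket is convex in $\beta$ and vanishes at $\beta=1$ and $\beta=2$. Hence $h'\le0$, and (11) follows.

2) *Summation:* If $y$ is an atom, (7) is trivial. Otherwise, translate so that $y=0$, and set
$$r_i=\|u_i\|,\qquad e_i=u_i/r_i,\qquad\lambda_i=p_ir_i^{q-2},\qquad b_i=p_ir_i^{q-1}.$$
The $\lambda_i$ are the weights of the classical Weiszfeld iteration. Separating the diagonal and applying (11) to each pair gives
$$\begin{aligned}\sum_i\lambda_i\big(R(u_i,\mu)-R(0,\mu)\big)&=\sum_{i,j}p_ip_jr_i^{q-2}\big(\|u_i-u_j\|^q-r_j^q\big)\\&\le-\sum_ib_i^2+\sum_{i\ne j}b_ib_j(\kappa-\alpha e_i^\top e_j)\\&\le-\big(1-(m-1)\kappa-\alpha\big)\sum_ib_i^2.\end{aligned}$$
The last step uses $\sum_{i\ne j}b_ib_j\le(m-1)\sum_ib_i^2$ and $\|\sum_ib_ie_i\|^2\ge0$.

The factor in parentheses equals $\gamma_{m,q}$. It is positive because $q<q_m$ is equivalent to $2^{q/(2-q)}<m/(m-1)$. Since $b_i^2=\lambda_ip_ir_i^q$, division by $\sum_i\lambda_i$ yields
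$$R(0,\mu)-\min_iR(u_i,\mu)\ge\gamma_{m,q}\min_ip_ir_i^q.$$
This proves (7), and hence calibration.

3) *Sharpness:* If $n_u\ge m-1$, then $\mathbb U$ contains a regular simplex with $m$ vertices and some circumradius $\varrho>0$. Let $\mu$ be uniform on its vertices. The center has risk $\varrho^q$, while each vertex has risk
$$\frac{m-1}m\Big(\frac{2m}{m-1}\Big)^{q/2}\varrho^q.$$
For $q\ge q_m$, this is at least $\varrho^q$. Hence either the center is a minimizer or no vertex is, and calibration fails in both cases. ∎
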